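# The Limits of Label Optimization in PCA-based Multi-Task Learning: a Finite Sample Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** In PCA-based multi-task learning (MTL), optimized labels reach the Bayes error when every task has a number of samples proportional to the dimension. This article determines how far that optimality extends for two symmetric isotropic Gaussian classes. With $n$ target samples and $k$ source tasks, we compare a classifier with the best one that knows all task correlations, uniformly over the dimension, the source sample sizes and the means. As the Bayes error vanishes, every linear or dimension-reducing classifier loses a worst-case factor of at least
$$\Big(1-\frac1n\Big)^{-\frac{k-1}2}\Big(1-\frac2n\Big)^{-\frac12},$$
which is read as infinite for $n\le2$. For $n\ge3$, explicit labels attain this factor exactly, and no classifier of any kind improves on it by more than $1+O(n^{-3})$. For $n=1$, dimension reduction loses part of the error exponent, whereas a nonlinear rule loses none of it.

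## 1 Introduction

**From limiting to relative error.** Tiomoko, Couillet and Pascal [1] showed that multi-task supervised PCA (SPCA) avoids negative transfer once the labels $\pm1$ are replaced by values adapted to the task correlations. Their guarantee is additive: the error equals an explicit limit plus $o(1)$. It does not distinguish an error of $10^{-2}$ from one of $10^{-6}$. We therefore study the *ratio* of the error to the Bayes error.

**The scarce target problem.** The labels of [1] can be estimated consistently because the target sample size grows with the dimension $p$. MTL is most needed when the target has only a handful of samples. The labels are then noisy, and it is not clear that any method stays within a bounded factor of the Bayes error as $p$ and the class separation grow.

**A finite sample analysis.** We condition on the subspace spanned by the empirical task means. This leaves a problem in dimension $k+1$, which can be controlled sharply whatever the value of $p$.

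**Contributions.**

- We prove a lower bound on the error ratio for all classifiers, in terms of the number of linear features of the test point that they read (Theorem 1).
- We give labels that attain the bound for dimension-reducing classifiers, for every $k\ge1$ and $n\ge3$ (Theorem 2). Three target samples are thus necessary and sufficient for a bounded ratio in that class. The labels of [1] have an unbounded ratio for every $n$ when computed from the true correlations (Proposition 2).
- We show that uniform Bayes optimality is possible exactly when $k=o(n)$, with no condition on $p$, and we find the optimal ratio when $k/n$ converges (Theorem 3).
- For $n=1$, we construct a classifier whose worst-case error exponent beats that of every labelling scheme (Theorem 4).

**Supplementary material.** All proofs follow the references.

**Notation.** $\phi$, $\Phi$ and $Q=1-\Phi$ are the standard normal density, distribution function and tail. We write $t_+=\max(t,0)$, and $\chi_d$ is the norm of a standard Gaussian vector of $\mathbb R^d$.

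## 2 Related works

The Bayes optimality of MTL SPCA is announced in [1, Remark 2]. Nguyen and Couillet [2] derive it by the cavity method, for fixed $k$, bounded means and sample sizes proportional to $p$. We use their model and their prior, without the growth conditions. Other work on adaptation in MTL concerns convergence rates [3, 4] or quadratic risk [5].

For a single task, Ndaoud [6] finds the optimal error to leading order in the exponent. The closest multiplicative result is due to Xie and Huo [7]. For one unlabelled symmetric mixture with $n\to\infty$ and $p=O(n)$, they show that not knowing the mean multiplies the number of errors by $e^{p/2n}$ near the exact recovery threshold. Our constant has the analogous limit $e^{k/2n}$. The finite-$n$ formula, its uniformity in $p$ and its pole at $n=2$ appear to be new.

The ratio criterion, and priors weighted by the inverse of the optimal error, come from the competitive minimax testing of Feder and Merhav [8]. Our labels are those of a positive-part James–Stein estimator [9] that shrinks towards a subspace. The classical oracle inequality for that estimator bounds its mean loss [10], and Proposition 3 strengthens it to exponential moments. The proof starts from the known fact that the score of a smooth potential is sub-Gaussian [11]. The rule of Theorem 4 borrows the idea of universal ranking from channel decoding [12].

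## 3 Labels and Bayes error: finite sample preliminaries

**Assumption 1 (Distribution of the data).** Task $0$ is the target and Tasks $1,\dots,k$ are sources, with $p>k\ge1$. Task $t$ has $n_t\ge1$ independent samples $x_{ti}\sim\mathcal N(y_{ti}\mu_t,I_p)$ of known classes $y_{ti}=\pm1$. The test point is $\mathbf x\sim\mathcal N(\mathbf y\mu_0,I_p)$, where $\mathbf y$ is a uniform sign. We write $n=n_0$ and $M=[\mu_0,\dots,\mu_k]$.

For given $(k,n)$, an *instance* is any choice of $p$, $n_1,\dots,n_k$ and $M$. A classifier $g$ knows the dimension and the sample sizes but not $M$. Its error $\epsilon(g)$ is averaged over training and test data. The signed means
$$z_t=\frac1{n_t}\sum_iy_{ti}x_{ti}\sim\mathcal N(\mu_t,I_p/n_t)$$
are sufficient statistics. A vector $w$ is identified with the classifier $\operatorname{sign}(w^{\sf T}\mathbf x)$.

**The benchmark.** Let $\epsilon^\star$ be the Bayes error when $M$ is replaced by $OM$, with $O$ a uniformly random orthogonal matrix. The Bayes rule thus knows every product $\mu_s^{\sf T}\mu_t$. Any rotation-invariant classifier has error at least $\epsilon^\star$, even if it is tuned to the instance. In particular, this holds for single-task SPCA, so a bound on $\epsilon(g)/\epsilon^\star$ also bounds negative transfer.

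The *price* and the *uniform price* of $g$ are
$$\rho(g)=\limsup_{\epsilon^\star\to0}\frac{\epsilon(g)}{\epsilon^\star},\qquad\bar\rho(g)=\sup\frac{\epsilon(g)}{\epsilon^\star},$$
both taken over all instances with the given $(k,n)$.

**Proposition 1 (Labels chosen in hindsight).** *If $P$ is the orthogonal projector on $\operatorname{span}(z_0,\dots,z_k)$, then $\epsilon^\star\ge\mathbb E\,Q(\|P\mu_0\|)$.*

The right side is the error of the best combination of the $z_t$, chosen with knowledge of $\mu_0$. This explicit quantity replaces the Bayes rule in the analysis of our labels.

**The asymptotically optimal labels.** Put $Z=[\sqrt{n_t}z_t]_{t=0}^k$ and $\mathcal M_{st}=\sqrt{n_sn_t}\,\mu_s^{\sf T}\mu_t/p$. Under Assumption 1 with balanced classes, the optimal labels of [1] give the direction
$$w^\circ=n^{-1/2}Z(\mathcal M+I)^{-1}\mathcal M_{\cdot0}.\tag{1}$$

**Proposition 2 (Unbounded price).** *For all $k,n\ge1$, the rule (1), supplied with the true $\mathcal M$, has $\rho(w^\circ)=\infty$.*

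## 4 From asymptotically optimal to exactly competitive labels

### 4.1 A lower bound for all classifiers

Say that $g$ has *width* $\tau=\tau(p)\le p$ if it reads the test point only through $V^{\sf T}\mathbf x$, for some matrix $V\in\mathbb R^{p\times\tau}$. Both $V$ and the final decision may depend arbitrarily on the training set. Its *relative width* is $\gamma=\limsup_p\tau(p)/p$, and $g$ is *dimension-reducing* if $\gamma=0$.

All linear classifiers are dimension-reducing, including linear SVM and LS-SVM. So are PCA and SPCA with $o(p)$ components, for any labels and any subsequent learner. An unrestricted classifier has $\gamma=1$.

Define
$$C_\gamma(k,n)=\Big(1-\frac1n\Big)^{-\frac{k-1}2}\Big(1-\frac{2n}{n^2+\gamma}\Big)^{-\frac12},$$
with $C_\gamma(k,n)=\infty$ when $n^2+\gamma\le2n$.

**Theorem 1 (Price of unknown task relatedness).** *Every classifier of relative width $\gamma$ satisfies $\rho(g)\ge C_\gamma(k,n)$. In particular, every dimension-reducing classifier has infinite price when $n\le2$.*

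The formula has a simple reading. The vector $P\mu_0$ has $k+1$ coordinates. The $k$ coordinates along the sources are estimated with variance $1/n$. The last one must be inferred from a squared norm, and its estimate has variance $2/n$ when $\gamma=0$. One coordinate is free, since the length of $w$ does not matter. Each other coordinate, of variance $v$, multiplies the error by $(1-v)^{-1/2}$.

### 4.2 Labels that attain the bound

> **Algorithm 1.**
>
> 1. Compute the projection $\Pi z_0=\sum_{t\ge1}\lambda_tz_t$ of $z_0$ on $\operatorname{span}(z_1,\dots,z_k)$, and set $z_\perp=z_0-\Pi z_0$.
> 2. Set $h=\Big(1-\dfrac{p-k-1}{n\|z_\perp\|^2}\Big)_+$.
> 3. Give the labels $\pm h/n$ to the target classes and $\pm(1-h)\lambda_t/n_t$ to the classes of Source $t$.
> 4. Classify with the resulting SPCA direction $\hat w=\Pi z_0+hz_\perp$.

This is a small modification of (1). Substituting $Z^{\sf T}Z/p-I$ for $\mathcal M$ in (1) gives the same direction, except that $p-k-1$ becomes $p$ and the positive part is absent. The cost is one pass over the data plus $O(pk^2)$ operations.

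**Theorem 2 (Optimal labels).** *For all $k\ge1$ and $n\ge3$,*
$$\rho(\hat w)=\min_{g\text{ dimension-reducing}}\rho(g)=\Big(1-\frac1n\Big)^{-\frac{k-1}2}\Big(1-\frac2n\Big)^{-\frac12}.$$

**Corollary 1 (Room left for other methods).** *For $n\ge3$ and every classifier $g$,*
$$\rho(\hat w)\le\Big(1+\frac2{(n-2)(n^2+1)}\Big)^{1/2}\rho(g).$$

The factor in the corollary is $C_0/C_1$, and it does not depend on $k$. The absence of $p$ from these results rests on the following inequality.

**Proposition 3 (Exponential oracle inequality).** *Let $z\sim\mathcal N(\nu,I_d)$ with $d\ge1$, and let $\hat\nu=(1-(d-1)/\|z\|^2)_+z$. Let $\nu_z$ be the projection of $\nu$ on the line $\mathbb Rz$. For every real $s$,*
$$\mathbb E\big[\cosh(s\|\hat\nu-\nu_z\|)\,\big|\,\mathbb Rz\big]\le e^{s^2}.$$

Averaging over a Gaussian $s$ gives, for $0\le\lambda<1/4$,
$$\mathbb E\exp\Big\{\lambda\Big(\|\hat\nu-\nu\|^2-\min_{t\in\mathbb R}\|tz-\nu\|^2\Big)\Big\}\le(1-4\lambda)^{-1/2}.$$
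Letting $\lambda\to0$ recovers the additive constant $2$ of the classical inequality.

### 4.3 All error levels

**Theorem 3 (Uniform price).** *There is an absolute constant $C$ such that, for $k\ge1$ and $n\ge3$,*
$$\bar\rho(\hat w)\le\exp\big\{C(\sqrt{k/n}+k/n)\big\}.$$
*If $k,n\to\infty$ with $k/n\to\kappa\in(0,\infty)$, then both $\bar\rho(\hat w)$ and the infimum of $\bar\rho(g)$ over all classifiers converge to*
$$R(\kappa)=\sup_{r>0}\frac{Q\big(r^2/\sqrt{r^2+\kappa}\big)}{Q(r)}.$$

Theorem 1 gives $\bar\rho(g)\ge e^{k/2n}$ for every $g$. A uniform guarantee $\epsilon(g)\le(1+o(1))\epsilon^\star$ is therefore possible if and only if $k=o(n)$. In the regime of [1], Algorithm 1 is Bayes optimal up to a factor $1+O(p^{-1/2})$.

### 4.4 A single target sample

Let $n=1$ and $u_\pm=(z_0\pm\mathbf x)/\sqrt2$. One of these vectors has mean $\sqrt2\mu_0$, and the other is pure noise. Let $F$ be the distribution function of $\chi_{p-k}$, and put
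$$t(u)=\Phi^{-1}\big(F(\|u-\Pi u\|)\big),\qquad S(u)=\big(\|\Pi u\|^2+t(u)_+^2\big)^{1/2}.$$
Define $g_1=\operatorname{sign}(S(u_+)-S(u_-))$. This rule selects the vector that looks less like noise.

**Theorem 4 (Beyond labels).** *Let $n=1$. Every dimension-reducing classifier $g$ has a sequence of instances along which $\epsilon^\star\to0$ and*
$$\epsilon(g)\ge(\epsilon^\star)^{6/7+o(1)}.$$
*In contrast, there is a constant $B_k$ such that, on every instance,*
$$\epsilon(g_1)\le B_k\,\epsilon^\star\log^{k/2}(1/\epsilon^\star).$$

## 5 Supporting values

The table evaluates Theorems 1 and 2 for $k=5$ sources.

| Target samples $n$ | 1 | 2 | 3 | 5 | 10 | 100 |
|---|---|---|---|---|---|---|
| Optimal price with dimension reduction, $C_0$ | $\infty$ | $\infty$ | 3.897 | 2.017 | 1.380 | 1.031 |
| Lower bound for all classifiers, $C_1$ | $\infty$ | 8.944 | 3.558 | 1.992 | 1.379 | 1.031 |

With ten target samples and a small Bayes error, not knowing the task correlations costs 38% more errors in the worst case. No other method can lower the corresponding price by as much as 0.2%.

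## 6 Conclusion

Label optimization stays within a constant factor of the Bayes error far outside the proportional regime. It needs three target samples, in any dimension, and its optimal price is explicit. For unrestricted classifiers, we have not closed the gap between $C_1$ and $C_0$, nor decided whether the price is finite at $n=2$. The results do not cover unknown class centers, non-identity covariances or more than two target classes.

# Supplementary material

Except in Section C, where $d$ is arbitrary, we write $d=p-k$.

## A Proof of Proposition 1

Work under the rotation prior, and reveal $P\mu_0$ to the classifier. The reflection $2P-I$ fixes every $z_t$, so it preserves the posterior law of $M$. Given the training set and $P\mu_0$, the vector $(I-P)\mu_0$ therefore has a symmetric law.

It follows that $(I-P)\mathbf x$ has the same law for both classes. Given the class, it is independent of $P\mathbf x\sim\mathcal N(\mathbf yP\mu_0,P)$. The conditional Bayes error is thus $Q(\|P\mu_0\|)$. Finally, the law of $\|P\mu_0\|$ is the same for $M$ and for $OM$. ∎

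## B A margin lemma and the proof of Proposition 2

**Lemma 1.** *Let $w=\theta+\Delta\ne0$, $r=\|\theta\|$ and $\mathfrak m=\theta^{\sf T}w/\|w\|$. Then*
$$Q(\mathfrak m)\le Q(r)\exp\big(\|\Delta\|^2/2+2\|\Delta\|\big).\tag{2}$$
*If $A$ is the projector on $\theta^\perp$, then, as $r\to\infty$ and uniformly for bounded $\Delta$,*
$$Q(\mathfrak m)=Q(r)\exp\big(\|A\Delta\|^2/2+o(1)\big).\tag{3}$$

*Proof.* We have $\log(Q(\mathfrak m)/Q(r))=\int_{\mathfrak m}^r\phi/Q$, and $\phi(t)/Q(t)\le t_++1$. The integral is thus at most $(r^2-\mathfrak m_+^2)/2+r-\mathfrak m$.

Now $r^2-\mathfrak m_+^2$ is the squared distance from $\theta$ to the ray through $w$, so it is at most $\|\Delta\|^2$. Also $\mathfrak m\ge\|w\|-\|\Delta\|\ge r-2\|\Delta\|$. This proves (2).

For (3), use $\mathfrak m=r-\|A\Delta\|^2/(2r)+O(r^{-2})$ and $\phi(t)/Q(t)=t+O(1/t)$. ∎

*Proof of Proposition 2.* Take $\mu_1=e_1$, let the other source means be zero, and take $\mu_0=ae_1+\nu$ with $\nu\perp e_1$ and $\|\nu\|^2=p/n$. For fixed $h\in(0,1)$, the rule $hz_0+(1-h)az_1$ is rotation invariant, so its error is at least $\epsilon^\star$. As $n_1\to\infty$, it tends to
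$$w_h=hz_0+(1-h)ae_1.$$
The coefficients in (1) minimize $\mathbb E\|\sum_t\lambda_tz_t-\mu_0\|^2$ over deterministic $\lambda$. Hence $w^\circ$ tends to the $w_h$ that minimizes $(1-h)^2\|\nu\|^2+h^2p/n$, which is $w_{1/2}$.

Apply Lemma 1 with $\theta=\mu_0$ and $\Delta=h(z_0-\mu_0)-(1-h)\nu$. The law of $\Delta$ does not depend on $a$, and the factor in (2) is integrable because $h^2/n<1$. By dominated convergence, as $a\to\infty$,
$$\frac{\epsilon(w_h)}{Q(\|\mu_0\|)}\to\Big(1-\frac{h^2}n\Big)^{1/2}e^{pf(h)/2},\qquad f(h)=\frac{(1-h)^2}{n-h^2}-\log\Big(1-\frac{h^2}n\Big).$$
Since $f'(1/2)=\frac14(n-\frac14)^{-2}>0$, some $h<1/2$ has $f(h)<f(1/2)$. Letting $n_1$, then $a$, then $p$ tend to infinity gives $\epsilon^\star\to0$ and $\epsilon(w^\circ)/\epsilon^\star\to\infty$. ∎

## C Proof of Proposition 3

Let $e$ be a unit vector, determined by the line $\mathbb Rz$, that spans it and satisfies $\beta=e^{\sf T}\nu\ge0$. Write $z=Xe$ and $q=d-1$. By polar coordinates, the density of $X\in\mathbb R$ given the line is proportional to
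$$|x|^qe^{-x^2/2+\beta x}.\tag{4}$$
Moreover, $\|\hat\nu-\nu_z\|=|\psi(X)-\beta|$, where $\psi(x)=\operatorname{sign}(x)(|x|-q/|x|)_+$. The function $\psi$ is $2$-Lipschitz and vanishes on $J=[-\sqrt q,\sqrt q]$.

Put $U(x)=\int_0^x\psi$. Then (4) is proportional to $\omega(x)e^{-U(x)+\beta x}$, where $0\le\omega\le1$ and $\omega=1$ outside $J$. With $H(v)=\cosh(sv)-e^{s^2}$, we must show that
$$\int H(\psi(x)-\beta)\,\omega(x)\,e^{-U(x)+\beta x}\,dx\le0.\tag{5}$$

If $W'$ is $2$-Lipschitz, then $-W(x)\pm sW'(x)\le s^2-W(x\mp s)$. When $e^{-W}$ is integrable, exponentiating and integrating gives
$$\int H(W')\,e^{-W}\le0.\tag{6}$$

**Case $H(\beta)\ge0$.** The integrand of (5) is nonnegative on $J$. Replacing $\omega$ by $1$ therefore increases the integral, and (6) with $W(x)=U(x)-\beta x$ proves (5).

**Case $H(\beta)<0$.** The contribution of $J$ is nonpositive, so we drop it. Define $V(u)=U(\sqrt q+u)$ for $u\ge0$ and $V(u)=u^2$ for $u<0$. Then $V'$ is $2$-Lipschitz. The two tails contribute $e^{\beta\sqrt q}I_++e^{-\beta\sqrt q}I_-$ to (5), where
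$$I_\pm=\int_0^\infty H(V'(u)\mp\beta)\,e^{-V(u)\pm\beta u}\,du.$$
Apply (6) to $V(u)\mp\beta u$, and substitute $v=2u\mp\beta$ on the negative half-line. This gives
$$I_\pm\le-\tfrac12e^{\beta^2/4}\int_{-\infty}^{\mp\beta}H(v)e^{-v^2/4}dv=\pm D,\qquad D=\tfrac12e^{\beta^2/4}\int_0^\beta H(v)e^{-v^2/4}dv.$$
The equality holds because $H$ is even and $\int_{-\infty}^0H(v)e^{-v^2/4}dv=0$. Since $H<0$ on $[0,\beta]$, we have $D\le0$. The tails therefore contribute at most $2D\sinh(\beta\sqrt q)\le0$. ∎

## D Proof of Theorem 1

Let $\Lambda_\gamma=\operatorname{diag}\big(\frac1n,\dots,\frac1n,\frac{2n}{n^2+\gamma}\big)$, of size $k+1$. In the *limit experiment*, the parameter is $\theta\in\mathbb R^k\times[0,\infty)$, and one guesses $\mathbf y$ from the independent observations
$$\hat\theta\sim\mathcal N(\theta,\Lambda_\gamma),\qquad\xi\sim\mathcal N(\mathbf y\theta,I_{k+1}).$$

**Lemma 2.** *Let $g$ have relative width $\gamma$. There is a randomized rule in the limit experiment, of error $\epsilon_\infty(\theta)$, with the following property. For every $\theta$ and every $\eta>0$, some instance satisfies*
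$$\epsilon^\star\le Q(\|\theta\|)+\eta,\qquad\epsilon(g)\ge\epsilon_\infty(\theta)-\eta.$$

*Proof.* Write $\theta=(a,c)$ and let $p\to\infty$. For $t\ge1$, take $\mu_t=e_t$ and $n_t=p^2$. Take
$$\mu_0=(a,\nu)\in\mathbb R^k\times\mathbb R^d,\qquad\nu\sim\mathcal N(0,\sigma^2I_d),\qquad\sigma^2=c/\sqrt{nd}.$$

*The benchmark.* Consider the rotation-invariant rule $w=\sum_{t\ge1}a_tz_t+c\sqrt{n/d}\,z_0$. Both $w^{\sf T}\mu_0$ and $\|w\|^2$ tend to $\|\theta\|^2$ in probability. Hence $\epsilon^\star\le Q(\|\theta\|)+\eta$ with probability tending to one over $\nu$. For $\theta=0$, this bound is trivial.

*The classifier.* Average over $\nu$. The source data and the target residuals $y_{0i}x_{0i}-z_0$ are independent of $(z_0,\mathbf x)$, and their law does not depend on $(\theta,\mathbf y)$. They act only as randomization.

Write $z_0=(\hat a,z')$ and $e=(0,z')/\|z'\|$. Then $\hat a\sim\mathcal N(a,I_k/n)$ and, independently, $z'\sim\mathcal N(0,(\sigma^2+1/n)I_d)$.

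Enlarge the span of the features of $g$ so that it has an orthonormal basis made of $e_1,\dots,e_k,e$ and $\tau'$ further vectors. We can take $\tau'$ deterministic, with $\tau'\to\infty$ and $\tau'/d\to\gamma$. Put $v=\sigma^2/(1+n\sigma^2)$. Given the training set, $\nu\sim\mathcal N(nvz',vI_d)$. The three groups of test features are therefore conditionally independent, with laws
$$\xi_a\sim\mathcal N(\mathbf ya,I_k),\qquad\xi_c\sim\mathcal N(\mathbf y\,nv\|z'\|,1+v),\qquad\zeta\sim\mathcal N(0,(1+v)I_{\tau'}).$$
A sufficient statistic for $(\theta,\mathbf y)$ is $T=(\hat a,\xi_a,\xi_c,S_1,S_2)$, where
$$S_1=\frac{n\|z'\|^2-d}{\sqrt{2d}},\qquad S_2=\frac{\|\zeta\|^2-\tau'}{\sqrt{2\tau'}}.$$
So some randomized test $\varphi_p(T)\in[0,1]$ has the same error as $g$ for every $\theta$.

By the local limit theorem for chi-square densities and Scheffé's lemma, the law of $T$ converges in total variation. In the limit its components are independent, and
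$$\xi_c\sim\mathcal N(\mathbf yc,1),\qquad S_1\sim\mathcal N\big(c\sqrt{n/2},1\big),\qquad S_2\sim\mathcal N\big(c\sqrt{\gamma/(2n)},1\big).$$
Choose a subsequence along which $\varphi_p$ converges weak-$*$ in $L^\infty$. For every $\theta$, the averaged error of $g$ then converges to the error $\epsilon_\infty(\theta)$ of the limiting test.

By sufficiency, $(S_1,S_2)$ reduces to one Gaussian observation of $c$ with precision $n/2+\gamma/(2n)$. This is the limit experiment. The benchmark bound holds with probability tending to one and errors are bounded, so some $\nu$ satisfies both inequalities. ∎

*Proof of Theorem 1.* By Lemma 2, it suffices to show that
$$\limsup_{\|\theta\|\to\infty}\epsilon_\infty(\theta)/Q(\|\theta\|)\ge C_\gamma(k,n).$$
Take $\theta=(r,t)$ with $t\in[0,L]^k$, and give $t$ the weight $e^{\|t\|^2/2}$. Let $f_\pm$ be the density of the last $k$ coordinates of $\hat\theta$ and of $\xi$ under $\mathbf y=\pm1$, integrated against this weight. The first coordinate of $\hat\theta$ carries no information on $(t,\mathbf y)$. Every rule therefore satisfies
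$$\int_{[0,L]^k}e^{\|t\|^2/2}\epsilon_\infty(r,t)\,dt\ge\frac12\int\min\{f_+\phi(\xi_1-r),\,f_-\phi(\xi_1+r)\}.$$

Put $s=\frac12\log(f_+/f_-)$. The integral of the minimum over $\xi_1$ equals $f_+Q(r+s/r)+f_-Q(r-s/r)$. Divided by $2Q(r)$, this tends to $\sqrt{f_+f_-}$ as $r\to\infty$. Also, $e^{\|t\|^2/2}Q(\|\theta\|)/Q(r)\to1$ uniformly on the cube. Fatou's lemma gives
$$\liminf_{r\to\infty}\ \sup_{t\in[0,L]^k}\frac{\epsilon_\infty(\theta)}{Q(\|\theta\|)}\ge L^{-k}\int\sqrt{f_+f_-}.$$

The right side factorizes over the $k$ coordinates. For a coordinate observed with training variance $v$, and with $G\sim\mathcal N(0,1)$, the corresponding factor of $f_\pm$ is
$$\phi(\xi)\,e^{\pm\xi\hat t+v\xi^2/2}\;\mathbb P\big(\hat t\pm v\xi+\sqrt v\,G\in[0,L]\big).$$
Substitute $\hat t=Lu$ and let $L\to\infty$. Both probabilities tend to $1$ for $0<u<1$. By Fatou's lemma, the coordinate contributes at least $\int\phi(\xi)e^{v\xi^2/2}d\xi$. This equals $(1-v)^{-1/2}$ for $v<1$ and is infinite otherwise.

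There are $k-1$ coordinates with $v=1/n$ and one with $v=2n/(n^2+\gamma)$. The product is $C_\gamma(k,n)$. ∎

## E Proof of Theorem 2

The rule $\hat w$ has width one. By Theorem 1, it remains to prove $\rho(\hat w)\le C_0(k,n)$.

**Step 1: conditioning on the span.** Let $\mathcal F$ be generated by the source data and the line $\mathbb Rz_\perp$. Let $e$ be an $\mathcal F$-measurable unit vector of that line with $c=e^{\sf T}\mu_0\ge0$. Use an orthonormal basis of $\operatorname{span}(z_1,\dots,z_k)$, followed by $e$. In this basis,
$$P\mu_0=\theta=(a,c),\qquad\hat w=\theta+\Delta,\qquad\Delta=(\alpha,\delta).$$
With the notation of Lemma 1, $\epsilon(\hat w)=\mathbb E\,Q(\mathfrak m)$. Proposition 1 gives $\epsilon^\star\ge\mathbb E\,Q(r)$.

Given $\mathcal F$, the vector $\theta$ is fixed and $\alpha\sim\mathcal N(0,I_k/n)$ is independent of $\delta$. Proposition 3, applied to $\sqrt n\,z_\perp$, gives $\mathbb E[\cosh(s\delta)\mid\mathcal F]\le e^{s^2/n}$. Hence
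$$\mathbb E[\cosh(u^{\sf T}\Delta)\mid\mathcal F]\le e^{u^{\sf T}\Lambda_0u/2}\qquad\text{for all }u\in\mathbb R^{k+1}.$$
Let $A$ be any $\mathcal F$-measurable orthogonal projector and let $0\le t<n/2$. Averaging over $u\sim\mathcal N(0,tA)$ yields
$$\mathbb E\big[e^{t\|A\Delta\|^2/2}\,\big|\,\mathcal F\big]\le\det(I-tA\Lambda_0A)^{-1/2}.\tag{7}$$

**Step 2: large margins.** Let $A$ be the projector on $\theta^\perp$. On this hyperplane, $A\Lambda_0A$ has $k-1$ eigenvalues equal to $1/n$ and one in $[1/n,2/n]$. For $t=1$, the right side of (7) is thus at most $C_0(k,n)$.

Next take $A=I$ and $t=5/4$, which is allowed because $n\ge3$. Then (7) shows that the factor in (2) is uniformly integrable, over all instances and all values of the conditioning. Combining these two facts with (3), we obtain
$$\mathbb E[Q(\mathfrak m)\mid\mathcal F]\le\Gamma(r)Q(r).$$
Here $\Gamma$ is a bounded function that depends only on $(k,n)$, and $\limsup_{r\to\infty}\Gamma(r)\le C_0(k,n)$.

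**Step 3: bounded margins are negligible.** It now suffices to show that, along any sequence of instances with $\epsilon^\star\to0$,
$$\mathbb P(r\le K)=o(\mathbb E\,Q(r))\qquad\text{for each fixed }K.\tag{8}$$
We have $Q(\|\mu_0\|)\le\mathbb E\,Q(r)\to0$, so $\|\mu_0\|\to\infty$. After passing to a subsequence, one of the following two cases holds.

*Case $\|\mu_0\|^2/\sqrt p\to\infty$.* Condition on source data for which $\|a\|\le K$, since otherwise $r>K$. Put $b^2=\|\mu_0\|^2-\|a\|^2$. Then $b^2/\sqrt d\to\infty$, uniformly over such data. If $d=1$, then $c=b>K$ eventually, so assume $d\ge2$.

By polar coordinates, the density of $c$ on $[0,b]$ is proportional to $(1-c^2/b^2)^{(d-3)/2}\,\mathbb E\cosh(\sqrt n\,c\chi_d)$. This expression lies between $f/2$ and $f$, where
$$f(c)=(1-c^2/b^2)^{(d-3)/2}\,\mathbb E\,e^{\sqrt n\,c\chi_d}.$$
Let $\bar\chi$ be the mean of $\chi_d$ under the tilt $e^{\sqrt n\,c\chi_d}$. Integration by parts and Jensen's inequality give $\bar\chi\ge\sqrt n\,c+(d-1)/\bar\chi$. Thus $\bar\chi\ge(\sqrt n\,c+\sqrt{d-1})/2$, and, since $n\ge3$,
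$$(\log f)'(c)\ge\frac{3c}2+\frac{\sqrt d}2-\frac{dc}{b^2-c^2}.$$

Fix $K'>K$. Eventually $f(c)e^{-3c^2/4}$ is nondecreasing on $[0,K'+1]$. Conditionally on the sources, this gives
$$\mathbb P(c\le K)\le2Ke^{3(K^2-K'^2)/4}\,\mathbb P(K'\le c\le K'+1).$$
On the last event, $r\le K+K'+1$. Averaging over the sources,
$$\limsup\frac{\mathbb P(r\le K)}{\mathbb E\,Q(r)}\le\frac{2Ke^{3(K^2-K'^2)/4}}{Q(K+K'+1)}.$$
The right side tends to zero as $K'\to\infty$, which proves (8).

*Case $\|\mu_0\|^2=O(\sqrt p)$.* Here $p\to\infty$. The distance from each column of $Z$ to the span of the others stochastically dominates $\chi_{p-k}$. The inverse squares of these distances sum to $\operatorname{tr}(Z^{\sf T}Z)^{-1}$. Hence the least singular value of $Z$ is at least $s_p=\frac12\sqrt{p/(k+1)}$, outside an event of probability $e^{-\Omega(p)}=o(Q(\|\mu_0\|))$.

Let $\mathcal A$ be the set of matrices $Z$ that satisfy this singular value bound and have $r\le K$. Suppose $Z\in\mathcal A$ and $\|Z'-Z\|_F\le1$. For large $p$, the matrix $Z'$ has full rank, and the projector $P'$ on its range satisfies
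$$\|P'-P\|=\|(I-P')(Z-Z')Z^+\|\le1/s_p,$$
where $Z^+$ is the pseudoinverse. Since $\|\mu_0\|/s_p\to0$, eventually $\|P'\mu_0\|\le K+1$.

The entries of $Z$ are independent Gaussians of variance one. By Gaussian isoperimetry [13], the unit neighborhood of a set of probability $\Phi(t)$ has probability at least $\Phi(t+1)$. Now $\mathbb P(\mathcal A)\le\mathbb E\,Q(r)/Q(K)\to0$, and $\Phi(t)/\Phi(t+1)\to0$ as $t\to-\infty$. Therefore
$$\mathbb P(\mathcal A)=o\big(\mathbb P(r\le K+1)\big)=o(\mathbb E\,Q(r)).$$
This proves (8). ∎

## F Proof of Theorem 3

**The finite sample bound.** Put $\eta=\frac14\sqrt{n/k}$, and use $2\|\Delta\|\le2/\eta+\eta\|\Delta\|^2/2$ in (2). For $n\ge3$ and $k\ge1$, we have $2(1+\eta)/n<0.96$. Proposition 1 and (7) then give
$$\bar\rho(\hat w)\le e^{2/\eta}\Big(1-\frac{1+\eta}n\Big)^{-k/2}\Big(1-\frac{2(1+\eta)}n\Big)^{-1/2}\le e^{C(\sqrt{k/n}+k/n)}.$$

**The upper limit.** Let $k/n\to\kappa$. Take any sequence of instances and of values of the conditioning $\mathcal F$. Pass to a subsequence with $r\to r_\infty\in[0,\infty]$. In conditional probability, $\|\Delta\|^2\to\kappa$ and the component of $\Delta$ along $\theta$ tends to zero.

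If $r_\infty<\infty$, then $Q(\mathfrak m)/Q(r)$ tends to $Q(r_\infty^2/\sqrt{r_\infty^2+\kappa})/Q(r_\infty)$. If $r_\infty=\infty$, then by (3) it tends to $e^{\kappa/2}$, which is the limit of the same expression as $r_\infty\to\infty$. Both values are at most $R(\kappa)$.

The ratios are bounded in $L^2$, by (2) and by (7) with $t=4$. Their conditional expectations therefore converge. With Proposition 1, this gives $\limsup\bar\rho(\hat w)\le R(\kappa)$.

**The lower limit.** For any $g$, Lemma 2 gives $\epsilon_\infty(\theta)\le\bar\rho(g)Q(\|\theta\|)$ for all $\theta$. Fix $r>0$, and integrate this inequality over $\theta=(a,0)$ with $a\sim\mathcal N(0,r^2I_k/k)$.

The Bayes rule for this prior is $\operatorname{sign}(\hat a^{\sf T}\xi_a)$, whose error tends to $Q(r^2/\sqrt{r^2+\kappa})$. Meanwhile $\mathbb E\,Q(\|a\|)\to Q(r)$. Taking the supremum over $r$ completes the proof. ∎

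## G Proof of Theorem 4

**Lower bound.** Apply Lemma 2 with $n=1$ and $\gamma=0$, so that $\Lambda_0=\operatorname{diag}(1,\dots,1,2)$. Compare $(\theta,\mathbf y)=(3se_1,+1)$ with $(4se_{k+1},-1)$. After whitening, the squared distance between the means of these two Gaussian laws is
$$9s^2+8s^2+25s^2=(3\lambda s+4\lambda s)^2,\qquad\lambda=\sqrt{6/7}.$$
By the Neyman–Pearson lemma, any rule errs with probability at least $Q(3\lambda s)$ under the first law or at least $Q(4\lambda s)$ under the second. One of the two parameters thus has $\epsilon_\infty(\theta)\ge\frac12Q(\lambda\|\theta\|)$.

Lemma 2 provides an instance with $\epsilon^\star\le2Q(\|\theta\|)$ and $\epsilon(g)\ge\frac14Q(\lambda\|\theta\|)$. Letting $s\to\infty$ proves the first claim.

**Upper bound.** Assume $\mu_0\ne0$, since otherwise $\epsilon^\star=1/2$ and the bound is trivial. The rule $g_1$ is rotation invariant, so we may work under the rotation prior. Condition on the sources and reveal $\Pi\mu_0$. The remainder of $\mu_0$ is then uniform on a sphere of known radius $b$ in a space of dimension $d$.

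The Bayes rule with this additional information compares $\ell(u_+)$ with $\ell(u_-)$, where
$$\ell(u)=\sqrt2\,\mu_0^{\sf T}\Pi u+\log\mathbb E_\omega\exp\big(\sqrt2\,b\,\|u-\Pi u\|\,\omega_1\big)$$
and $\omega$ is uniform on the unit sphere of $\mathbb R^d$. Ties have probability zero. By symmetry we may take $\mathbf y=+1$, and then $\epsilon^\star\ge\mathbb P(\ell(u_-)\ge\ell(u_+))$.

Ehrhard's inequality [14] states that $\Phi^{-1}$ of the Gaussian measure is concave under Minkowski combinations of convex sets. Applied to centered balls, it shows that $\Phi^{-1}\circ F$ is concave. Thus $\|u-\Pi u\|$ is a convex increasing function of $t(u)$. Consequently, as a function of $(\Pi u,t(u))$, $\ell$ is convex and is nondecreasing in its last coordinate.

In these coordinates, the set $\{\ell\ge\ell(u_+)\}$ therefore contains a half-space whose boundary passes through $(\Pi u_+,t(u_+)_+)$. This point has norm $S=S(u_+)$. The vector $(\Pi u_-,t(u_-))$ is standard Gaussian in dimension $k+1$ and is independent of $u_+$. Writing $\bar F(s)=\mathbb P(\chi_{k+1}\ge s)$, we obtain
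$$\epsilon^\star\ge\mathbb E\,Q(S),\qquad\epsilon(g_1)\le\mathbb E\,\bar F(S).$$

There is a constant $B_k'$ such that $\bar F(s)\le B_k'(1+s)^kQ(s)$ for all $s\ge0$. Split the last expectation at $s^\star=Q^{-1}(\epsilon^\star)$, and use $\bar F(S)\le\bar F(s^\star)$ when $S>s^\star$. This gives
$$\epsilon(g_1)\le2B_k'(1+s^\star)^k\epsilon^\star.$$
Since $\epsilon^\star\le1/2$ and $s^\star\le\sqrt{2\log(1/\epsilon^\star)}$, the second claim follows. ∎
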